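# The Price of Reflection in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-ratio surrogates approximate the return of a new policy by multiplying several importance ratios in each sample. Reflective Policy Optimization (RPO) replaces the Taylor factors $r_t-1$ by $r_t$, so that a sampled advantage never pushes an action in the wrong direction. This paper asks how much accuracy that requirement must cost. On the clipping range $[1-\epsilon,1+\epsilon]$, we characterize the minimax error exactly and prove a sharp threshold for the number of ratios needed per step of horizon. The threshold is $1$ for nonnegative combinations of products, which include RPO and truncated importance sampling. Without any sign requirement it is $1-\sqrt{1-\epsilon^2}\approx\epsilon^2/2$. For the best sign-consistent surrogate it is $(1+O(\epsilon))\frac{4}{3\pi}\epsilon^{3/2}$. Sign consistency consists of two conditions, and either one alone leaves the unrestricted threshold unchanged.

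## 1 Introduction

On-policy methods such as TRPO and PPO (Schulman et al., 2015; 2017) judge a candidate policy using trajectories from the current one. Their surrogates correct each sampled advantage by one importance ratio. Multiplying more ratios can reduce the resulting bias, and Taylor expansion gives one way to do so (TayPO; Tang et al., 2020).

Gan et al. (2024) observed that the Taylor terms can mislead on individual samples. Suppose an agent walks to the edge of a cliff and then falls. The negative advantage of the fall should discourage both the last action and the actions leading to it. A factor $r_t-1$ can be negative, however, and the sample then encourages the fall. Their RPO objective removes the "1", which repairs the sign but abandons the Taylor expansion. This raises a question: **how accurate can a surrogate be if it is never allowed to mislead?**

We call such surrogates *reflective* and answer the question on PPO's clipping range. To account for $n$ earlier steps, the best reflective surrogate needs about $\frac4{3\pi}\epsilon^{3/2}n$ ratios. Every objective built from nonnegative products needs about $n$, whatever its coefficients and time lags. The best unrestricted surrogate needs about $\epsilon^2n/2$. Reflection therefore has an unavoidable price, a factor of order $\epsilon^{-1/2}$, while existing reflective objectives pay a factor of order $\epsilon^{-2}$.

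The lower bounds allow arbitrary nonlinear functions of the ratios. The upper bounds are attained by weights that do not depend on the environment and can be computed by linear programming.

## 2 Preliminaries

### 2.1 Markov Decision Process

Consider an MDP with countably many states, finitely many actions, bounded rewards and discount $\gamma\in(0,1)$. Let $\eta$ denote the expected discounted return and $\hat\pi$ the current policy. Along a trajectory of $\hat\pi$, write
$$r_t=\frac{\pi(a_t|s_t)}{\hat\pi(a_t|s_t)},\qquad A_t=A^{\hat\pi}(s_t,a_t).$$
Put $A_{\max}=\sup|A^{\hat\pi}|$ and $\|\pi-\hat\pi\|_1=\sup_s\sum_a|\pi(a|s)-\hat\pi(a|s)|$. Inside numerical constants, $\pi$ means $3.14\ldots$

Throughout, $0<\epsilon\le\frac12$ is fixed and the candidate lies in the *clipping range* $(1-\epsilon)\hat\pi\le\pi\le(1+\epsilon)\hat\pi$. The performance difference identity (Kakade & Langford, 2002), in per-decision form (Precup et al., 2000), is
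$$\eta(\pi)-\eta(\hat\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_{\hat\pi}[r_0\cdots r_{t-1}\,r_tA_t].\tag{1}$$

## 3 The Reflective Surrogate Function

A *$k$-ratio surrogate* is
$$L_w(\pi,\hat\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_{\hat\pi}[w_t(r_0,\dots,r_{t-1})\,r_tA_t].\tag{2}$$
Here $w_t$ is defined on $[1-\epsilon,1+\epsilon]^t$ and is a sum of bounded measurable functions, each depending on at most $k-1$ arguments. The weights may depend on $t,k,\gamma,\epsilon$, but not on the MDP or the policies.

Gan et al. want the sample $w_tr_tA_t$ to move each of its ratios in the direction of $A_t$. This amounts to two conditions.

- **Positivity:** $w_t\ge0$. The action $a_t$ is pushed the right way.
- **Monotonicity:** $w_t$ is nondecreasing in each argument. The earlier actions are pushed the right way.

We compare five classes. The class $\mathrm{all}$ has no restriction, $\mathrm{pos}$ and $\mathrm{mon}$ impose one condition each, and the reflective class $\mathrm{ref}$ imposes both. Finally, $\mathrm{prod}\subset\mathrm{ref}$ consists of nonnegative combinations of products of ratios at distinct times.

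Let $S_i$ be the $i$-th elementary symmetric polynomial. Unrolling the visitation distributions in Gan et al. shows that their two surrogates have weights
$$w_t^{\rm Taylor}=\sum_{i<k}S_i(r_0-1,\dots,r_{t-1}-1),\qquad w_t^{\rm RPO}=\sum_{i<k}S_i(r_0,\dots,r_{t-1}).$$
The second lies in $\mathrm{prod}$, as does their practical objective before clipping. For $k=2$, the first violates positivity once $t>1/\epsilon$.

The minimax error of a class $\mathcal C$ is
$$\mathcal E_k(\mathcal C)=\inf_{w\in\mathcal C}\ \sup\ |\eta(\pi)-\eta(\hat\pi)-L_w(\pi,\hat\pi)|.$$
The supremum runs over all MDPs and policy pairs in the clipping range with $A_{\max}\le1$. A divergent series counts as infinite error.

This quantity reduces to polynomial approximation. For $x$ uniform on $\{-1,1\}^n$, define
$$Z(x)=\prod_{i=1}^n(1+\epsilon x_i),\qquad e_{n,d}(\mathcal C)=\min_p\ \mathbb E|Z(x)-p(x)|.\tag{3}$$
The minimum is over multilinear $p$ of degree at most $d$ that satisfy the conditions of $\mathcal C$, with $1+\epsilon x_i$ as the ratios. We have $0\le e_{n,d}\le1$, and $e_{n,d}=0$ for $n\le d$.

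**Theorem 3.1.** *For each of the five classes and all $k\ge1$,*
$$\mathcal E_k(\mathcal C)=\epsilon\sum_{t\ge k}\gamma^t\,e_{t,k-1}(\mathcal C).$$
*The infimum is attained by $w_t(r)=p_t((r-1)/\epsilon)$, where $p_t$ is a minimizer in (3) for $n=t$ and $d=k-1$.*

**Corollary 3.2.** *For these weights, every MDP and every $\pi$ in the clipping range,*
$$\eta(\pi)-\eta(\hat\pi)\ \ge\ L_w(\pi,\hat\pi)-A_{\max}\|\pi-\hat\pi\|_1\sum_{t\ge k}\gamma^te_{t,k-1}(\mathcal C).$$

Both proofs are in Appendix A.1. The right side vanishes at $\pi=\hat\pi$, so maximizing it never decreases the return.

## 4 The Price of Reflection

We now locate the degree at which (3) passes from useless to accurate. Define
$$\kappa_-=\frac1\pi\int_0^\epsilon\frac{(1-\epsilon+2u)\operatorname{artanh}u}{\sqrt{(\epsilon-u)(1+u)}}\,du,\qquad
\kappa_+=\frac1\pi\int_0^\epsilon\frac{(1+u)\operatorname{artanh}u}{\sqrt{(\epsilon-u)(1+u)}}\,du.$$

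**Theorem 4.1.** *Each class has a threshold $\kappa_{\mathcal C}=\kappa_{\mathcal C}(\epsilon)$ with the following property. If $n\to\infty$ and $d/n\to\xi$, then for some $c>0$ and all large $n$,*
$$e_{n,d}(\mathcal C)\le e^{-cn}\ \text{ if }\xi>\kappa_{\mathcal C},\qquad e_{n,d}(\mathcal C)\ge1-e^{-cn}\ \text{ if }\xi<\kappa_{\mathcal C}.$$
*The thresholds satisfy*
$$\kappa_{\rm all}=\kappa_{\rm pos}=\kappa_{\rm mon}=1-\sqrt{1-\epsilon^2},\qquad\kappa_{\rm prod}=1,$$
$$(1-\epsilon)\frac{4\epsilon^{3/2}}{3\pi}\ \le\ \kappa_-\ \le\ \kappa_{\rm ref}\ \le\ \kappa_+\ \le\ (1+\epsilon)\frac{4\epsilon^{3/2}}{3\pi}.$$

The proof is in Appendices A.2–A.4, where Eq. (9) characterizes $\kappa_{\rm ref}$ exactly.

Here is the intuition for the exponent $3/2$. After symmetrization, $p$ is a polynomial in $m=\frac1n\sum_ix_i$. Trajectories of the new policy have $m\approx\epsilon$, where $p$ must reach about $e^{n\epsilon^2/2}$. An unrestricted polynomial may be enormous at negative $m$, because such trajectories are rare. Either sign condition alone still permits this. Together, they trap $p$ between $0$ and about $p(0)$ on all of $[-1,0]$. Chebyshev's growth bound then limits $p(\epsilon)$ to roughly $e^{2d\sqrt\epsilon}$, which forces $d\gtrsim\epsilon^{3/2}n$.

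The largest possible improvement with $A_{\max}\le1$ is $\epsilon/(1-\gamma)$. Relative to it, the minimax error has a simple limit.

**Corollary 4.2.** *If $\gamma\to1$ and $(1-\gamma)k\to\xi\in[0,\infty)$, then*
$$\frac{1-\gamma}{\epsilon}\,\mathcal E_k(\mathcal C)\ \longrightarrow\ e^{-\xi/\kappa_{\mathcal C}}.$$
*Hence the least $k$ achieving a fixed relative error $\delta\in(0,1)$ is $(\kappa_{\mathcal C}+o(1))\log(1/\delta)/(1-\gamma)$.*

The proof is in Appendix A.4.

### 4.1 The Clipped Optimal Surrogate Objective

The optimal reflective weights can be taken symmetric, so they have the form
$$w_t=\sum_{i<k}\beta_{t,i}\,S_i(r_0-1,\dots,r_{t-1}-1).$$
Thus the "1" can stay, provided the Taylor terms receive suitable time-dependent coefficients. These are computed once. For each $t$, minimize (3) over univariate $p$ of degree less than $k$, subject to
$$0\le p(-1)\le p(-1+2/t)\le\dots\le p(1).$$
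This is a linear program with $O(t)$ variables and constraints.

Along a trajectory, the update $S_i\leftarrow S_i+(r_t-1)S_{i-1}$, applied in decreasing order of $i$, evaluates the weights in $O(k)$ operations per step. Clipping each ratio separately, as RPO does, keeps the objective reflective outside the clipping range. The accuracy guarantee applies inside it.

**Discussion of RPO and TayPO.** The penalty in RPO's Theorem 4.1 grows exponentially in $k$ when $\gamma>1/2$. TayPO's guarantee assumes $\|\pi-\hat\pi\|_1<(1-\gamma)/\gamma$. The penalty in Corollary 3.2 tends to zero for every $\gamma$, and by Theorem 3.1 no surrogate in the same class has a smaller worst-case error.

**Discussion of truncated importance sampling.** Deshmukh et al. (2026) and Siboni (2026) study products of the most recent ratios. These lie in $\mathrm{prod}$. The optimal reflective weights achieve the same limiting error with fewer ratios, by a factor of about $\frac{3\pi}4\epsilon^{-3/2}$. Yoon et al. (2026) use forward windows that multiply the return, a form outside (2).

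**Discussion of polynomial approximation.** Aggarwal & Alman (2022) determine the degree needed to approximate exponentials uniformly. Lee et al. (2026) show that nonnegativity costs only a constant factor in known $L^1$ approximation bounds for sets of bounded Gaussian surface area. Neither work imposes monotonicity.

Our tools are classical:

- symmetrization (Minsky & Papert, 1969);
- localization of weighted polynomials (Mhaskar & Saff, 1985);
- constrained equilibrium measures (Rakhmanov, 1996; Dragnev & Saff, 1997) and their monotonicity in the mass (Kuijlaars, 2000);
- superposition of arcsine laws (Buyarov & Rakhmanov, 1999).

The measure behind $\kappa_{\rm all}$ is a known zero distribution of Hahn polynomials. To our knowledge, the minimax formula and the separation of the three thresholds are new.

## 5 Numerical Evaluation

The reciprocal $1/\kappa_{\mathcal C}$ is the asymptotic number of steps accounted for by each ratio. The table evaluates Theorem 4.1 at the two clipping values used by Gan et al. No training experiments were run.

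| Class | Steps per ratio | $\epsilon=0.1$ | $\epsilon=0.2$ |
|---|---|---|---|
| Products (RPO, windows) | $1$ | 1 | 1 |
| Reflective | $\approx\frac{3\pi}4\epsilon^{-3/2}$ | 71–73 | 24–26 |
| Unrestricted, or one sign condition | $\approx2\epsilon^{-2}$ | 199.5 | 49.5 |

These are limits for large $k$. For small $k$, Theorem 3.1 gives the exact error.

## 6 Conclusive Remarks

A surrogate that never misleads needs order $\epsilon^{3/2}$ ratios per step of horizon, and that many suffice. Removing the "1" is therefore a much more expensive way to obtain reflection than necessary, although some loss is unavoidable.

The results concern worst-case bias with exact advantages. They do not bound sampling variance or predict training performance. Finding the best reflective weights under a variance budget remains open.

## References

- Aggarwal, A. and Alman, J. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. arXiv:2205.06249, 2022.
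- Buyarov, V. S. and Rakhmanov, E. A. Families of equilibrium measures in an external field on the real axis. *Sb. Math.* 190, 1999.
- Deshmukh, S., Chittepu, Y., Gupta, D., Thomas, P., and Niekum, S. Convex-concave reinforcement learning. arXiv:2610.09108, 2026.
- Dragnev, P. D. and Saff, E. B. Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.* 72, 1997.
- Gan, Y., Yan, R., Wu, Z., and Xing, J. Reflective policy optimization. *ICML*, 2024.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Kuijlaars, A. B. J. Which eigenvalues are found by the Lanczos method? *SIAM J. Matrix Anal. Appl.* 22, 2000.
- Lee, J. H., Mehrotra, A., and Zampetakis, M. A note on non-negative $L_1$-approximating polynomials. arXiv:2605.08072, 2026.
- Mhaskar, H. N. and Saff, E. B. Where does the sup norm of a weighted polynomial live? *Constr. Approx.* 1, 1985.
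- Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.
- Precup, D., Sutton, R. S., and Singh, S. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.
- Rakhmanov, E. A. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187, 1996.
- Schulman, J., Levine, S., Abbeel, P., Jordan, M., and Moritz, P. Trust region policy optimization. *ICML*, 2015.
- Schulman, J., Wolski, F., Dhariwal, P., Radford, A., and Klimov, O. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
- Siboni, N. H. Free everywhere, exact on trees: PPO's dropped correction buys sample efficiency under aggressive reuse. arXiv:2609.39634, 2026.
- Tang, Y., Valko, M., and Munos, R. Taylor expansion policy optimization. *ICML*, 2020.
- Yoon, D., Kang, H., Lee, J., Kim, B., Shin, G., Park, S., and Oh, M. Multi-step likelihood-ratio correction for reinforcement learning with verifiable rewards. arXiv:2605.20865, 2026.

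## A Proof

### A.1 Reduction to the cube

Each class in (3) is a closed convex cone invariant under permutations of coordinates. A minimizer therefore exists and can be taken symmetric. A symmetric multilinear polynomial of degree at most $d$ agrees on the cube with a univariate polynomial of degree at most $d$ in the coordinate mean, and conversely.

**Proof of Theorem 3.1 and Corollary 3.2.**

*Upper bound.* Multilinear extension preserves positivity, monotonicity and the product form, so the proposed weights belong to $\mathcal C$.

Given the trajectory $\tau$, draw independent signs $x_j$ with means $(r_j-1)/\epsilon$. Under $\hat\pi$, the mean of $r_j$ given $s_j$ and everything earlier is $1$. Hence the $x_j$ are unconditionally independent and uniform. By multilinearity,
$$r_0\cdots r_{t-1}-w_t=\mathbb E[(Z-p_t)(x_0,\dots,x_{t-1})\mid\tau].$$
Jensen's inequality gives $\mathbb E|r_0\cdots r_{t-1}-w_t|\le e_{t,k-1}$. Moreover,
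$$|\mathbb E[r_tA_t\mid s_0,a_0,\dots,s_t]|=\Big|\sum_a(\pi-\hat\pi)(a|s_t)A^{\hat\pi}(s_t,a)\Big|\le A_{\max}\|\pi-\hat\pi\|_1.$$
Subtracting (2) from (1) bounds the absolute error by the penalty in Corollary 3.2. Finally, $\|\pi-\hat\pi\|_1\le\epsilon$.

*Lower bound.* Fix $w\in\mathcal C$. Restrict $w_t$ to ratios $1+\epsilon x_j$ with $x_j=\pm1$, and average over permutations. This gives a symmetric polynomial $\bar p_t$ of degree at most $k-1$ in the same class.

Take actions $\pm1$ and states $s_t=(t,a_0+\dots+a_{t-1})$. Let $\hat\pi$ be uniform and $\pi(a|s)=(1+\epsilon a)/2$. Give reward $\chi(s_t)a_t$, where $\chi(s_t)$ is the sign of $(Z-\bar p_t)(a_0,\dots,a_{t-1})$.

Then $V^{\hat\pi}=0$, so $A_t=\chi(s_t)a_t$ and $\mathbb E[r_tA_t\mid\text{past}]=\epsilon\chi(s_t)$. The error equals
$$\epsilon\sum_t\gamma^t\,\mathbb E|Z-\bar p_t|\ \ge\ \epsilon\sum_t\gamma^te_{t,k-1}.\qquad\square$$

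### A.2 From equilibrium measures to polynomials

Let $M$ be the mean of $n$ uniform signs. It takes values in the *grid* $m_j=-1+2j/n$, $0\le j\le n$. Set
$$I(m)=\int_0^m\operatorname{artanh}u\,du,\qquad I_+(m)=I(\max(m,0)).$$
The standard binomial estimates on the grid are
$$\frac{e^{-nI(m)}}{n+1}\le\mathbb P(M=m)\le e^{-nI(m)}.\tag{4}$$
With $\theta=\operatorname{artanh}\epsilon$ and $\Lambda=\log\cosh\theta$, the function $Z$ becomes $Z(m)=e^{n(\theta m-\Lambda)}$. We use this formula for complex arguments too.

Below, $U$ is either $I$ or $I_+$. In both cases $U$ is convex, $U\le I$, and
$$\theta m-\Lambda\le U(m)\ \text{ on }[-1,1],\quad\text{with equality only at }m=\epsilon.\tag{5}$$

Let $\sigma$ be half of Lebesgue measure on $[-1,1]$. A *potential* of a measure $\mu$ is a function
$$\Phi(z)=\int\log|z-u|\,d\mu(u)-F$$
with $F$ constant. It is strictly concave on real intervals disjoint from $\operatorname{supp}\mu$. If $\mu\le\sigma$, it is continuous on $\mathbb C$, with modulus of continuity $O(\delta\log(1/\delta))$.

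Call $(\mu,\Phi)$ an *equilibrium pair for $U$* if $\mu\le\sigma$, its support is an interval $[b_0,b]$ with $b<1$, and
$$\Phi\ge U\text{ on }\operatorname{supp}\mu,\qquad\Phi\le U\text{ on }\operatorname{supp}(\sigma-\mu).\tag{6}$$
Then $U-\Phi$ vanishes at $b$, and is nonnegative and strictly convex on $(b,1]$. Therefore
$$\Phi<U\text{ on }(b,1].\tag{7}$$

In the next three lemmas, $(\mu,\Phi)$ is an equilibrium pair of mass $\kappa$.

**Lemma A.1.** *There are sets of $\kappa n+O(1)$ grid points, called nodes, such that the monic polynomial $\omega$ with these zeros has the following properties.*

1. *It is nonnegative on the grid. Every node is within $4/n$ of $\operatorname{supp}\mu$, and every other grid point is within $4/n$ of $\operatorname{supp}(\sigma-\mu)$.*
2. *Uniformly on compact sets, $\frac1n\log|\omega|\le\Phi+F+o(1)$. Equality holds on compact sets disjoint from $\operatorname{supp}\mu$.*
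3. *Uniformly over nodes $u$, $\frac1n\log|\omega'(u)|\ge\Phi(u)+F-o(1)$.*

*Proof.* Let $G(m)=\frac n2\mu([-1,m])$. For $2l+2\le n$, select both $m_{2l}$ and $m_{2l+1}$ if $\lfloor G(m_{2l+2})\rfloor>\lfloor G(m_{2l})\rfloor$.

Over such a block, $G$ increases by at most $1$, and by exactly $1$ if $\mu=\sigma$ there. So $[-1,m]$ contains $n\mu([-1,m])+O(1)$ nodes, and the distance claims hold. The final grid points left out of the blocks lie within $2/n$ of $1\in\operatorname{supp}(\sigma-\mu)$. Since the nodes come in adjacent pairs, $\omega\ge0$ on the grid.

The measures $\frac1n\sum_{\text{nodes }u}\delta_u$ converge weakly to $\mu$. For fixed $\delta>0$, their integrals of $\log\max(|z-u|,\delta)$ thus converge uniformly for $z$ in compact sets. As $\mu\le\sigma$, the limit lies between $\Phi+F$ and $\Phi+F+\delta$. Letting $\delta\to0$ proves (2).

At a node, the truncation overstates the contribution of the other nodes by at most
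$$\frac2n\sum_{1\le l\le\delta n/2}\log\frac{\delta n}{2l}\le\delta.$$
The node's own term is $\frac1n\log\delta=o(1)$. This proves (3). $\square$

**Lemma A.2.** *Suppose $b_0<\epsilon<b$. For some $c>0$ and all large $n$, there is a real polynomial $f$ of degree at most $\kappa n+O(1)$ such that, on the grid,*
$$f\ge0,\qquad|f-Z|\le e^{n(U-c)}.$$

*Proof.* Put $\varphi(z)=\theta\operatorname{Re}z-\Lambda-\Phi(z)$. For $u\in[b_0,b]$ and real $v$, (5) and (6) give
$$\varphi(u+iv)\le\varphi(u)\le\theta u-\Lambda-U(u)\le0.$$
The first inequality is strict for $v\ne0$, and the last is strict for $u\neq\epsilon$. Hence $\varphi<0$ on the boundary of the rectangle $[b_0,b]\times[-1,1]$.

Choose $c,\delta>0$ such that $\varphi\le-3c$ within distance $2\delta$ of this boundary. By (5), we may also require $Z\le e^{n(U-3c)}$ on $[-1,1]\setminus(b_0,b)$.

Move each vertical side outward by an amount between $\delta$ and $2\delta$, so that the resulting contour $\Gamma$ stays at least $1/n$ from the grid. Define
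$$q(m)=\frac1{2\pi i}\oint_\Gamma\frac{\omega(z)-\omega(m)}{z-m}\,\frac{Z(z)}{\omega(z)}\,dz,\qquad
J(m)=\frac1{2\pi i}\oint_\Gamma\frac{Z(z)}{\omega(z)(z-m)}\,dz.$$
The function $q$ is a real polynomial of degree less than $\deg\omega$. On the grid, Cauchy's formula gives
$$q=Z\,\mathbf 1_{\text{inside }\Gamma}-\omega J.$$
By Lemma A.1(2), $|Z/\omega|\le e^{-n(F+3c)+o(n)}$ on $\Gamma$. Thus $|J|\le C:=e^{-n(F+2c)}$ on the grid for large $n$.

Set $f=q+C\omega$. On the grid,
$$f=Z\,\mathbf 1_{\text{inside}}+(C-J)\omega\ge0,\qquad|f-Z|\le Z\,\mathbf 1_{\text{outside}}+2C\omega.$$
At nodes, $\omega=0$. At the other grid points, Lemma A.1 and (6) give $\omega\le e^{n(U+F)+o(n)}$. The error bound follows. $\square$

**Lemma A.3.** *Suppose $b<\epsilon$. Let $p=p_n$ be polynomials with $\limsup(\deg p)/n<\kappa$ and $|p|\le e^{nU+o(n)}$ on the grid. Then $\mathbb E|Z(M)-p(M)|\ge1-e^{-cn}$ for some $c>0$ and all large $n$.*

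*Proof.* Fix $b<b'<\epsilon$. At every node $u$, Lemma A.1(1) and (6) give $|p(u)|\le e^{n\Phi(u)+o(n)}$. There are more than $\deg p$ nodes. Lagrange interpolation and Lemma A.1 therefore give, uniformly for $m\in[b',1]$,
$$|p(m)|\le\sum_{\text{nodes }u}\frac{|p(u)|\,|\omega(m)|}{|m-u|\,|\omega'(u)|}\le e^{n\Phi(m)+o(n)}.$$
By (4), (7) and $U\le I$, the quantity $\mathbb E[|p(M)|\mathbf 1_{M\ge b'}]$ is exponentially small.

On the other hand, $Z$ is the density of independent signs with mean $\epsilon$. By Hoeffding's inequality, $\mathbb E[Z\mathbf 1_{M\ge b'}]$ is exponentially close to $1$. Subtracting proves the claim. $\square$

### A.3 Constructing the equilibrium measures

For an interval $K=[\ell,t]$, its arcsine law $\nu_K$ has density $1/(\pi\sqrt{(t-m)(m-\ell)})$. Its Green function $g_K$ is the potential of $\nu_K$ that vanishes on $K$. This function is positive elsewhere, and
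$$g_K'(m)=\frac1{\sqrt{(m-t)(m-\ell)}}\qquad(m>t).$$

**Lemma A.4.** *The following measures exist, with continuous potentials.*

1. *For each $\beta\in(0,1)$, an equilibrium pair for $I$ with support $[-\beta,\beta]$ and mass $1-\sqrt{1-\beta^2}$.*
2. *A measure on $[-1,\epsilon]$ of mass $\kappa_+$, with a potential that is at most $I_+$ on $[-1,1]$ and equals $I_+$ at $\epsilon$.*
3. *A measure $\nu\le\sigma$ on $[-1,\epsilon]$ of mass $\kappa_-$, with a potential that is at least $I_+$ on $[-1,\epsilon]$ and at most $I_+$ on $[\epsilon,1]$.*

*Proof.* Use the intervals $K_t=[\ell(t),t]$, $0<t\le\beta$, from the table. In cases 2 and 3, take $\beta=\epsilon$.

| Case | $\ell(t)$ | $y(m)$ | $\lambda(m)$ |
|---|---|---|---|
| 1 | $-t$ | $m^2$ | $1$ |
| 2 | $-1$ | $m$ | $\sqrt{1+m}$ |
| 3 | $\epsilon-1-t$ | $m(m+1-\epsilon)$ | $1$ |

In each case, $(m-t)(m-\ell(t))=\lambda(m)^2(y(m)-y(t))$. Define $h$ by $h(y(m))=\lambda(m)\operatorname{artanh}m$ for $0\le m<1$. It is increasing, with $h(0)=0$. Let
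$$\psi(v)=\frac1\pi\int_0^v\frac{h'(u)}{\sqrt{v-u}}\,du>0.$$
Fubini's theorem gives the Abel identities
$$\int_0^Y\frac{\psi(v)}{\sqrt{Y-v}}\,dv=h(Y),\qquad\int_0^Y\psi(v)\,dv=\frac1\pi\int_0^Y\frac{h(v)}{\sqrt{Y-v}}\,dv.\tag{8}$$
Put
$$\nu=\int_0^\beta\nu_{K_t}\,\psi(y(t))\,dy(t),\qquad W=\int_0^\beta g_{K_t}\,\psi(y(t))\,dy(t).$$
Then $W\ge0$ is a potential of $\nu$, and $W(0)=0$. For $m\ge0$,
$$W(m)=\int_0^m\frac1{\lambda(u)}\int_0^{y(\min(u,\beta))}\frac{\psi(v)}{\sqrt{y(u)-v}}\,dv\,du.$$
By (8), $W=I$ on $[0,\beta]$ and $W\le I$ on $[\beta,1]$. In cases 2 and 3, the second identity in (8) gives the masses $\kappa_+$ and $\kappa_-$.

In case 2, every $K_t$ contains $[-1,0]$, so $W=0$ there. The function $W$ is continuous because $g_{K_t}(z)$ is jointly continuous in $(t,z)$.

In cases 1 and 3, the density of $\nu$ at a point $m$ of its support is
$$\frac1\pi\int_{\max(y(m),0)}^{y(\beta)}\frac{\psi(v)}{\sqrt{v-y(m)}}\,dv.$$

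In case 1, $h'(u)=1/(2\sqrt u\,(1-u))$, which gives $\psi(v)=1/(2\sqrt{1-v})$. The mass is therefore $1-\sqrt{1-\beta^2}$. Extending the density integral up to $1$ bounds it by $1/2$. Since $W$ is even, (6) holds.

In case 3, $y(\epsilon)=\epsilon$, and for $0\le m\le\epsilon\le\frac12$,
$$h'(y(m))=\frac1{(1-m^2)(2m+1-\epsilon)}\le\frac1{1-\epsilon}.$$
Thus $\psi\le2\sqrt\epsilon/(\pi(1-\epsilon))$ on $[0,\epsilon]$. The density is at most $4\epsilon/(\pi^2(1-\epsilon))<1/2$. $\square$

**Lemma A.5.** *Let $\mu_1,\mu_2$ be measures on $[-1,1]$ with masses $\kappa_1>\kappa_2$ and continuous potentials $\Phi_1,\Phi_2$. Suppose $\operatorname{supp}\mu_1\subset[-1,\beta]$ and $\Phi_1\ge\Phi_2$ on $K=\operatorname{supp}(\mu_1-\mu_2)_+$. Then, on $\mathbb C$,*
$$\Phi_1-\Phi_2\ge(\kappa_1-\kappa_2)\,g_{[-1,\beta]}.$$

*Proof.* The left side minus the right side is continuous, superharmonic off $K$, and extends harmonically to infinity. It is nonnegative on the nonempty set $K\subset[-1,\beta]$. Apply the minimum principle. $\square$

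We use the following standard result (Rakhmanov, 1996; Dragnev & Saff, 1997). For continuous $U$ and $0<\kappa<1$, the energy
$$\iint\log\frac1{|u-v|}\,d\mu(u)\,d\mu(v)+2\int U\,d\mu$$
has a unique minimizer among measures $0\le\mu\le\sigma$ of mass $\kappa$, and some potential of this minimizer satisfies (6).

For $U=I_+$, call this pair $(\mu_\kappa,\Phi_\kappa)$ and put $b(\kappa)=\max\operatorname{supp}\mu_\kappa$.

**Lemma A.6.** *The pair $(\mu_\kappa,\Phi_\kappa)$ is an equilibrium pair with support $[-1,b(\kappa)]$. The function $b$ is strictly increasing. Moreover, $b(\kappa)<\epsilon$ for $\kappa<\kappa_-$, and $b(\kappa)\ge\epsilon$ for $\kappa>\kappa_+$.*

*Proof.* *Support.* In a gap between two support points, $\Phi_\kappa-I_+$ would be strictly concave and nonnegative at both ends. It would be positive inside, contradicting (6). To the left of the support, $\Phi_\kappa-I_+$ would be strictly decreasing towards a nonnegative value, giving the same contradiction. So the support is $[-1,b(\kappa)]$.

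*Upper bounds on $b$.* Let $(\nu,W)$ come from case 1 or 3 of Lemma A.4, with right endpoint $\beta$ and mass greater than $\kappa$. The support of $(\nu-\mu_\kappa)_+$ lies in both $\operatorname{supp}\nu$ and $\operatorname{supp}(\sigma-\mu_\kappa)$. There $W\ge I_+\ge\Phi_\kappa$.

Lemma A.5 then gives $W>\Phi_\kappa$ on $(\beta,1]$, where also $W\le I_+$. Since $\Phi_\kappa\ge I_+$ at $b(\kappa)$, we obtain $b(\kappa)\le\beta$. Case 1, with $\beta$ near $1$, shows $b(\kappa)<1$. Case 3 shows $b(\kappa)\le\epsilon$ for $\kappa<\kappa_-$.

*Strict monotonicity.* Suppose $\kappa_1>\kappa_2$ but $b_1:=b(\kappa_1)\le b_2:=b(\kappa_2)$. By (6), Lemma A.5 applies and gives
$$\Phi_{\kappa_1}-\Phi_{\kappa_2}\ge(\kappa_1-\kappa_2)\,g_{[-1,b_1]}.$$
At $b_2$, the left side is at most zero by (6). Hence $b_1=b_2$, and the left side vanishes there. At $b_1+\delta$ it is then at least a positive multiple of $\sqrt\delta$. This contradicts the modulus of continuity $O(\delta\log(1/\delta))$.

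Strict monotonicity improves the previous bound to $b(\kappa)<\epsilon$ for $\kappa<\kappa_-$.

*Lower bound on $b$.* Let $\kappa>\kappa_+$ and take $W$ from case 2. On $\operatorname{supp}\mu_\kappa$ we have $\Phi_\kappa\ge I_+\ge W$. If $b(\kappa)<\epsilon$, Lemma A.5 gives $\Phi_\kappa(\epsilon)>W(\epsilon)=I_+(\epsilon)$, contradicting (6). $\square$

### A.4 The thresholds

**Proof of Theorem 4.1.**

*Estimates on $\kappa_\pm$.* For $0\le u\le\frac12$ we have $u\le\operatorname{artanh}u\le u\sqrt{1+u}$, and also $1-\epsilon+2u\ge(1-\epsilon)\sqrt{1+u}$. Together with
$$\int_0^\epsilon\frac{u}{\sqrt{\epsilon-u}}\,du=\frac43\epsilon^{3/2},$$
these give the outer bounds in the theorem. In particular, $\kappa_+<1$. Define
$$\kappa_{\rm ref}=\inf\{\kappa\in(0,1):b(\kappa)\ge\epsilon\}.\tag{9}$$
By Lemma A.6, $\kappa_-\le\kappa_{\rm ref}\le\kappa_+$. Also $b(\kappa)<\epsilon$ for $\kappa<\kappa_{\rm ref}$, and $b(\kappa)>\epsilon$ for $\kappa>\kappa_{\rm ref}$.

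*Above the threshold.* For $\mathrm{all}$, $\mathrm{pos}$ and $\mathrm{mon}$, use $U=I$ and Lemma A.4(1). For $\mathrm{ref}$, use $U=I_+$ and Lemma A.6. In each case there is an equilibrium pair of mass less than $\xi$ with $b_0<\epsilon<b$.

Take $f$ from Lemma A.2. By (4), $\mathbb E|f-Z|\le(n+1)e^{-cn}$. This settles $\mathrm{all}$ and $\mathrm{pos}$.

For the other two classes, let $m_*$ minimize $U$ on the grid, choosing $m_*=-1$ when $U=I_+$. Define a polynomial $p$ of degree at most $\deg f+1$ by
$$p(m_*)=Z(m_*),\qquad p(m+2/n)-p(m)=(e^{2\theta}-1)f(m).$$
It is nondecreasing on the grid. When $U=I_+$ it is also nonnegative there, because $p(-1)>0$.

The function $Z$ satisfies the same difference equation with $Z$ in place of $f$. By convexity, $U\le U(m)$ between $m_*$ and any grid point $m$. Summing differences gives
$$|p(m)-Z(m)|\le n(e^{2\theta}-1)\,e^{n(U(m)-c)}.$$
By (4), $\mathbb E|p-Z|$ is exponentially small. This settles $\mathrm{mon}$ and $\mathrm{ref}$.

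*Below the threshold.* The same constructions supply an equilibrium pair of mass greater than $\xi$ with $b<\epsilon$. Let $p$ be a symmetric minimizer in (3). Since $\mathbb E|Z-p|\le1$, we have $\mathbb E|p|\le2$, and (4) gives
$$|p|\le2(n+1)e^{nI}\quad\text{on the grid}.$$
Lemma A.3 with $U=I$ settles $\mathrm{all}$, $\mathrm{pos}$ and $\mathrm{mon}$.

If $p$ is reflective, then for grid points $m\le0$,
$$0\le p(m)\le\frac{\mathbb E\,p}{\mathbb P(M\ge0)}\le4.$$
Thus $|p|\le4(n+1)e^{nI_+}$ on the grid, and Lemma A.3 applies with $U=I_+$.

*Products.* If $\xi>1$, then $p=Z$ is eventually admissible. If $\xi<1$, fix $\xi\epsilon<b'<\epsilon$. Each product $\prod_{i\in T}(1+\epsilon x_i)$ with $|T|\le d$ is the density of independent signs for which $M$ has mean at most $\epsilon d/n$.

Hoeffding's inequality gives $\mathbb E[p\,\mathbf 1_{M\ge b'}]\le e^{-cn}\,\mathbb E\,p$ for every nonnegative combination $p$ of such products. A minimizer has $\mathbb E\,p\le2$, and we conclude as in Lemma A.3. $\square$

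**Proof of Corollary 4.2.** Put $t(u)=\lfloor u/(1-\gamma)\rfloor$. By Theorem 3.1,
$$\frac{1-\gamma}\epsilon\,\mathcal E_k(\mathcal C)=\int_0^\infty\gamma^{t(u)}\,e_{t(u),k-1}(\mathcal C)\,du.$$
By Theorem 4.1, the integrand tends to $e^{-u}\mathbf 1_{u>\xi/\kappa_{\mathcal C}}$ for almost every $u$. It is at most $2e^{-u}$ when $\gamma\ge\frac12$. Dominated convergence gives the limit. The statement about the least $k$ follows because $\mathcal E_k$ is nonincreasing in $k$. $\square$
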